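\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\lev}{\tilde{\mathbf{u}}^{(\boldsymbol{\nu})}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\refmark}{\par\vskip 2mm\noindent\hangindent=15pt\hangafter=1 }

\begin{document}
\title{On the multivariate upcrossings index under two-sided
asymptotic independence: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
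\maketitle

\noindent{\bf Abstract:} For a stationary sequence satisfying the mixing
condition $\Delta$ and an asymptotic independence condition on its marginals,
Viseu, Pereira, Martins and Ferreira expressed the multivariate upcrossings
index as a weighted mean of the marginal indices, when these exist, and described
the clusters of upcrossings. We give a self-contained proof from two elementary
inequalities.

The independence condition has to be imposed on both orderings of each pair of
marginals, and the description of the clusters needs one positive marginal index.
Two bivariate examples show that the statement is false without these provisos.

The first of the two inequalities also yields the mean cluster size, when the
index is positive, and the runs formula, under a local oscillation restriction.

\section{Introduction}

Consider a stationary sequence $\bX=\{(X_{i,1},\ldots,X_{i,d})\}_{i\geq1}$, with
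marginal sequences $\bX_j=\{X_{i,j}\}_{i\geq1}$, and levels
$\bu=\{(u_{n,1},\ldots,u_{n,d})\}_{n\geq1}$. Leaving the dependence on $n$
implicit, we denote the upcrossing events and their counts by
$$A_{i,j}=\{X_{i,j}\leq u_{n,j}<X_{i+1,j}\},\qquad A_i=\bigcup_{j=1}^dA_{i,j},
\qquad N_j(m)=\sum_{i=1}^m\ind_{A_{i,j}},$$
and put $\bN(m)=(N_1(m),\ldots,N_d(m))$. The unit vectors of $\R^d$ are
$\be_1,\ldots,\be_d$, and all limits are taken as $n\to\infty$. For
$\bnu\in\R^d_+=(0,\infty)^d$, the symbol $\lev$ stands for any levels with
$$nP(A_{1,j})\to\nu_j,\qquad j=1,\ldots,d.$$

Long range dependence is restricted as in Nandagopalan (1990).

\begin{defi}
Write $\mathcal B_s^t$ for the $\sigma$-field generated by
$\{X_{i,j}\leq u_{n,j}\}$, $s\leq i\leq t$, $1\leq j\leq d$, and
$$\alpha_{n,l}=\sup\{|P(E\cap F)-P(E)P(F)|:\ E\in\mathcal B_1^s,\
F\in\mathcal B_{s+l}^n,\ 1\leq s\leq n-l\}.$$
Condition $\Delta(\bu)$ holds if there are positive integers $l_n=o(n)$ with
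$\alpha_{n,l_n}\to0$.
\end{defi}

Ferreira (2006) introduced the upcrossings index of a univariate sequence, and
Viseu {\it et al.} (2010) extended it to a function $\eta(\bnu)$ for
multivariate sequences. We refer throughout to the arXiv version of their paper.
Its main result, Proposition 4.1, assumes $\Delta$, an asymptotic independence
condition $H$ and the existence of the marginal indices $\eta_j$. It asserts that
$$\eta(\bnu)=\frac{\eta_1\nu_1+\cdots+\eta_d\nu_d}{\nu_1+\cdots+\nu_d},$$
and that a cluster of upcrossings is asymptotically a cluster of a single
marginal, chosen with probabilities proportional to the $\eta_j\nu_j$.

That statement needs two corrections. As printed, $H$ only controls an
upcrossing of $\bX_j$ accompanied or followed by one of $\bX_{j'}$ with $j<j'$.
The original proof uses both orderings, and with only one the conclusions are
false. Also, the assertions about clusters need $\sum_j\eta_j\nu_j>0$, which one
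of them presupposes by dividing by this sum. With these corrections we prove all
parts of the result. The same proof covers every sequence for which the printed
hypotheses and the formula above both hold (Corollary \ref{sharp}).

The only earlier proof we know is the original one. It rests on a factorization
of the joint law of the upcrossing counts over a growing number of arbitrary
disjoint intervals. This is Lemma 2.1 of Viseu {\it et al.} (2010), stated there
without proof by analogy with Nandagopalan (1990) and Hsing {\it et al.} (1988).
Separate estimates then treat a block and a single instant, and the assertions
about clusters are left to analogous arguments.

We keep the division into blocks but do not need that factorization. Mixing is
applied only to the numbers $P(\bN(m)=\bz)$, through the recursion (\ref{rec}).
The remaining estimates are all instances of one inequality, (\ref{split}). No
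outside result is used.

The tools are classical, and the gain lies in how little of them is needed.
Blocking for extremes goes back to Loynes (1965) and Leadbetter (1983), and
Segers (2006) developed it for general rare events. The recursion is the one
used for hitting times by Abadi and Saussol (2011), who follow Galves and
Schmitt (1990). Separating marginals by a condition on pairs is an idea of Davis
(1982) and H\"usler (1990). Related decompositions for exceedances are given by
Ferreira and Ferreira (2020).

Section 2 contains the recursion. In Section 3 we recall the index and obtain the
mean cluster size.

The main result is proved in Section 4, from Lemma \ref{block} alone.

Section 5 derives the runs formula from the same recursion, and Section 6 gives
the two counterexamples.

\section{Upcrossings in blocks}

Under $\Delta(\bu)$, write $l=l_n$ and consider positive integers $k=k_n$ such that
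\begin{equation}\label{k}
k\to\infty,\qquad kl/n\to0,\qquad k\alpha_{n,l}\to0.
\end{equation}
A block consists of $r=[n/k]$ consecutive instants. Note that $kr/n\to1$ and
$l/r\to0$.

\begin{lema}\label{block}
If $\Delta(\lev)$ holds and $k$ satisfies (\ref{k}), then
$$P(\bN(n)=\bz)=\exp\bigl(-kP(\bN(r)\neq\bz)\bigr)+o(1).$$
\end{lema}

\begin{proof}
Put $q(m)=P(\bN(m)=\bz)$ and $p=P(A_1)=O(1/n)$, and take $n$ so large that
$l<r$. For $r\leq m<n-r$, let
$$E=\bigcap_{i=1}^{m-l}\overline A_i\in\mathcal B_1^{m-l+1},\qquad
F=\bigcap_{i=m+1}^{m+r}\overline A_i\in\mathcal B_{m+1}^n.$$
Only $l$ instants have been left out, so $P(E\cap F)-q(m+r)$ and
$P(E)P(F)-q(m)q(r)$ both lie in $[0,lp]$. Therefore
\begin{equation}\label{rec}
|q(m+r)-q(m)q(r)|\leq\alpha_{n,l}+lp=o(1/k).
\end{equation}
Taking $m=r,2r,\ldots,(k-2)r$ in turn gives
$$q((k-1)r)=q(r)^{k-1}+o(1).$$
The left side differs from $q(n)$ by at most $(r+k)p=o(1)$. The right side is
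$\exp(-k(1-q(r)))+o(1)$, because $1-q(r)\leq rp=O(1/k)$.
\end{proof}

\section{The upcrossings index and the mean cluster size}

The following definition is that of Viseu {\it et al.} (2010). In their point
process notation, $\bN(n)$ is $\mathbf S_n([0,1])$ and $\bN(r)$ is
$\mathbf S_n(C_{n,1})$.

\begin{defi}\label{index}
A function $\eta:\R^d_+\to[0,1]$ is the upcrossings index of $\bX$ if, for every
$\bnu\in\R^d_+$, levels $\lev$ exist and there is a number $\varphi(\bnu)$ such
that all these levels satisfy
$$e^{-nP(A_1)}\to\varphi(\bnu)\qquad\mbox{and}\qquad
P(\bN(n)=\bz)\to\varphi(\bnu)^{\eta(\bnu)}.$$
\end{defi}

Necessarily $0<\varphi(\bnu)<1$, since
$P(A_{1,1})\leq P(A_1)\leq\sum_jP(A_{1,j})$.

For a marginal sequence, having index $\eta_j\in[0,1]$ means that
$P(N_j(n)=0)\to e^{-\eta_j\nu_j}$. The mixing coefficients of $\bX_j$ do not
exceed those of $\bX$. So, under the hypotheses of Lemma \ref{block}, we may
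apply that lemma to $\bX_j$ and rewrite this limit as
\begin{equation}\label{marg}
kP(N_j(r)>0)\to\eta_j\nu_j.
\end{equation}

Lemma \ref{block} is also all that is needed in the computation of the mean
cluster size by Viseu {\it et al.} (2010, Proposition 3.2).

\begin{prop}
Suppose that $\bX$ has upcrossings index $\eta(\bnu)>0$, that $\Delta(\lev)$
holds and that $k$ satisfies (\ref{k}). Then $K=\sum_{i=1}^r\ind_{A_i}$
satisfies $E(K\mid K>0)\to1/\eta(\bnu)$.
\end{prop}

\begin{proof}
The conditional mean is $krP(A_1)/\bigl(kP(\bN(r)\neq\bz)\bigr)$. The numerator
tends to $-\log\varphi(\bnu)$ and, by Lemma \ref{block}, the denominator tends
to $-\eta(\bnu)\log\varphi(\bnu)$.
\end{proof}

\section{Computation of the index from the marginal sequences}

We now assume that different marginals seldom upcross at nearby instants,
whichever of them does so first.

\begin{defi}
Condition $H^*(\bu)$ holds, for the sequence $k$, if
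$$h_n=n\sum_{j\neq j'}\sum_{i=1}^{r}P(A_{1,j}\cap A_{i,j'})\to0.$$
Condition $H(\bu)$ is the same requirement with the outer sum restricted to
$j<j'$.
\end{defi}

The second form is the one printed in Viseu {\it et al.} (2010). The
distribution of a cluster is
$$\Pi_n(\by)=P(\bN(r)=\by\mid\bN(r)\neq\bz),\qquad
\by\in\N_0^d\setminus\{\bz\}.$$

\begin{prop}\label{main}
Suppose that levels $\lev$ exist for every $\bnu\in\R^d_+$, and that all such
levels satisfy $\Delta(\lev)$ and $H^*(\lev)$ for some $k$ as in (\ref{k}).
Suppose that $\bX_j$ has upcrossings index $\eta_j$, $j=1,\ldots,d$, and put
$\lambda=\sum_{j=1}^d\eta_j\nu_j$. Then
\begin{enumerate}
\item[{\bf(i)}] $\bX$ has upcrossings index
$\eta(\bnu)=\lambda\big/\sum_{j=1}^d\nu_j$.
\end{enumerate}
If $\lambda>0$ then, for all levels $\lev$,
\begin{enumerate}
\item[{\bf(ii)}] $\Pi_n(\by)\to0$ whenever $\by$ has at least two nonzero
components;
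\item[{\bf(iii)}] for every $j$ and every integer $y>0$,
$$\Pi_n(y\be_j)-\frac{\eta_j\nu_j}{\lambda}\,P(N_j(r)=y\mid N_j(r)>0)\to0.$$
\end{enumerate}
\end{prop}

\begin{proof}
Fix the levels. For $1\leq m\leq r$, let $B(m)$ be the event that $\bN(m)$ has
at least two nonzero components. On $B(m)$, some $A_{s,j}\cap A_{t,j'}$ occurs
with $j\neq j'$ and $1\leq s\leq t\leq m$. By stationarity,
$P(B(m))\leq mh_n/n$.

Let $C\subset\N_0^d\setminus\{\bz\}$. Outside $B(m)$ we have
$\ind_{\{\bN(m)\in C\}}=\sum_j\ind_{\{N_j(m)\be_j\in C\}}$, and both sides
always lie in $[0,d]$. Hence
\begin{equation}\label{split}
\Bigl|P(\bN(m)\in C)-\sum_{j=1}^dP(N_j(m)\be_j\in C)\Bigr|
\leq d\,P(B(m))=o(m/n).
\end{equation}

{\bf(i)} Take $C=\N_0^d\setminus\{\bz\}$. With $m=1$ we get
$nP(A_1)\to\sum_j\nu_j$, so $\varphi(\bnu)=\exp(-\sum_j\nu_j)$. With $m=r$ and
(\ref{marg}) we get $kP(\bN(r)\neq\bz)\to\lambda$, so
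$P(\bN(n)=\bz)\to e^{-\lambda}$ by Lemma \ref{block}.

{\bf(ii)} and {\bf(iii)} Take $C=\{\by\}$ and $m=r$, and divide by
$P(\bN(r)\neq\bz)\sim\lambda/k$. By (\ref{marg}),
$$\Pi_n(\by)=\sum_{j=1}^d\frac{\eta_j\nu_j}{\lambda}\,
P(N_j(r)\be_j=\by\mid N_j(r)>0)+o(1).$$
In case (ii) every term of the sum is zero. In case (iii) only the $j$-th remains.
\end{proof}

The same proof shows exactly when the printed hypotheses are enough.

\begin{coro}\label{sharp}
Replace $H^*$ by $H$ in the hypotheses of Proposition \ref{main}. Then (i) holds
if and only if $kP(B(r))\to0$ for all $\bnu$ and all levels $\lev$. In that
case (ii) and (iii) also hold, provided $\lambda>0$.
\end{coro}

\begin{proof}
We used $H^*$ only to obtain $nP(B(1))\to0$ and $kP(B(r))\to0$. The first limit
already follows from the terms of $H$ with $i=1$. So
$\varphi(\bnu)=\exp(-\sum_j\nu_j)$, and the second limit is sufficient for all
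the conclusions. Conversely, (i) and Lemma \ref{block} give
$kP(\bN(r)\neq\bz)\to\lambda$, and then, by (\ref{marg}),
\[
kP(B(r))\leq\sum_{j=1}^dkP(N_j(r)>0)-kP(\bN(r)\neq\bz)\to0.\qedhere
\]
\end{proof}

\section{Local oscillation restriction}

Proposition 5.1 of Viseu {\it et al.} (2010) computes the index from finitely
many variables, and refers to Ferreira (2006) for the arguments. It is a runs
formula of the type found for exceedances by O'Brien (1987) and Chernick
{\it et al.} (1991). We obtain it from (\ref{rec}) by comparing run and block
probabilities, in the manner of Segers (2006). The existence of
$\varphi(\bnu)$, which Definition \ref{index} requires and the original
statement leaves implicit, is here an explicit hypothesis.

\begin{prop}
Suppose that $\Delta(\lev)$ holds, that $k$ satisfies (\ref{k}), that
$e^{-nP(A_1)}\to\varphi(\bnu)$ and that
\begin{equation}\label{osc}
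nP\Bigl(A_1\cap\overline A_2\cap\overline A_3\cap\bigcup_{i=4}^rA_i\Bigr)\to0.
\end{equation}
Then, for $\eta\in[0,1]$, we have $P(\bN(n)=\bz)\to\varphi(\bnu)^\eta$ if and
only if $P(\overline A_2\cap\overline A_3\mid A_1)\to\eta$.
\end{prop}

\begin{proof}
Let $q$ be as in the proof of Lemma \ref{block}, with $q(0)=1$. By stationarity,
$$a(i)=q(i-1)-q(i)=P(A_1\cap\overline A_2\cap\cdots\cap\overline A_i),$$
which is nonincreasing in $i$. Thus
$$q(r)-q(2r)\leq ra(r)\leq1-q(r).$$
By (\ref{rec}) with $m=r$, the outer terms differ by
$(1-q(r))^2+o(1/k)=o(1/k)$. Hence $na(r)=k(1-q(r))+o(1)$. Condition (\ref{osc})
says that $n(a(3)-a(r))\to0$, so Lemma \ref{block} gives
$q(n)=e^{-na(3)}+o(1)$. Since $na(1)\to-\log\varphi(\bnu)\in(0,\infty)$, we have
$q(n)\to\varphi(\bnu)^\eta$ exactly when $a(3)/a(1)\to\eta$.
\end{proof}

\section{Examples}

\begin{ex}
We show that (i), (ii) and (iii) can all fail if $H^*$ is replaced by $H$. Let
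the $Y_i$ be independent and uniform on $[0,1]$, and put
$(X_{i,1},X_{i,2})=(Y_i,Y_{i+2})$. Levels $\lev$ exist, for instance
$u_{n,j}=1-\nu_j/n$. Consider any levels $\lev$. Since $\alpha_{n,3}=0$,
condition $\Delta$ holds, and (\ref{k}) holds whenever $k\to\infty$ and
$k=o(n)$. For $i\geq1$ the events $A_{1,1}$ and $A_{i,2}$ are independent. The
sum in $H$ is therefore $nrP(A_{1,1})P(A_{1,2})=O(1/k)$, and $H$ holds.

Upcrossings of one marginal at distinct instants are either disjoint or
independent, so $E[N_j(r)(N_j(r)-1)]=O(k^{-2})$. As $kE[N_j(r)]\to\nu_j$, both
$kP(N_j(r)=1)$ and $kP(N_j(r)>0)$ tend to $\nu_j$. By Lemma \ref{block},
$\eta_1=\eta_2=1$.

Now take $u_{n,1}=u_{n,2}=1-1/n$. Then $nP(A_1)\to2$, so (i) would give
$P(\bN(n)=\bz)\to e^{-2}$. But $A_{i,2}=A_{i+2,1}$, whence
$P(N_1(m)\neq N_2(m))\leq4/n$ for every $m$. It follows that
$$P(\bN(n)=\bz)\to e^{-1}\qquad\mbox{and}\qquad\Pi_n(1,1)\to1,$$
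contrary to (i) and (ii). Also $\Pi_n(1,0)\to0$, where (iii) would give $1/2$.

Example 6.1 of Viseu {\it et al.} (2010) is affected in the same way. There
$X_{i,1}=\max\{Y_i,Y_{i-2},Y_{i-3}\}$ and $X_{i,2}=Y_{i+1}$. With both levels
equal to $1-1/n$ we have $\bnu=(2,1)$, and the index stated there would give
$P(\bN(n)=\bz)\to e^{-2}$. However, this probability is at least
$P(Y_{-2},\ldots,Y_{n+2}\leq1-1/n)$, which tends to $e^{-1}$.
\end{ex}

\begin{ex}
When $\lambda=0$, (iii) has no meaning. We show that (ii) can then fail, even
under $H^*$. Let $V_1,V_2,Y_i,\varepsilon_i$, $i\geq1$, be independent, with
$P(V_j>x)=x^{-1}$ and $P(Y_i>x)=x^{-3/2}$ for $x\geq1$, and with
$\varepsilon_i$ uniform on $\{0,1\}$. Put
$$X_{i,j}=\varepsilon_i\max\{V_j,Y_i\},\qquad j=1,2.$$
The probability of an upcrossing of $u$ is $0$ for $u<0$, is $1/4$ for
$0\leq u<1$, and for $u\geq1$ equals
$$\frac1{4u}+\Bigl(1-\frac1u\Bigr)s(1-s),\qquad\mbox{where }s=\tfrac12u^{-3/2}.$$
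So the levels $\lev$ are exactly those with $u_{n,j}\sim n/(4\nu_j)$.

For such levels, the event $G$ that $X_{i,j}>u_{n,j}$ for some $j$ and some
$i\leq n+1$ has probability $O(n^{-1/2})$. Hence $\eta_1=\eta_2=0$. Every event
of $\mathcal B_1^n$, or else its complement, is contained in $G$, so
$\alpha_{n,1}\leq P(G)$. Thus $\Delta$ and (\ref{k}) hold with $l=1$ and
$k=[n^{1/4}]$.

Next, $A_{i,j}\subset\{\max\{V_j,Y_{i+1}\}>u_{n,j}\}$. For $j\neq j'$ this shows
that $P(A_{1,j}\cap A_{i,j'})$ is $O(n^{-3/2})$ when $i=1$ and $O(n^{-2})$,
uniformly, when $i\geq2$. So $h_n=O(n^{-1/2}+r/n)\to0$ and $H^*$ holds.

Finally take $u_{n,1}=u_{n,2}=n$ and $s=n^{-3/2}/2$. We have $\bN(r)=(1,1)$ if
$V_1,V_2\leq n$ and exactly one of
$\varepsilon_1Y_1,\ldots,\varepsilon_{r+1}Y_{r+1}$ exceeds $n$, that one not
being the first. Therefore
$$(1-1/n)^2\,rs(1-s)^r\leq P(\bN(r)=(1,1))\leq P(\bN(r)\neq\bz)\leq2/n+rs.$$
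Since $rs\sim n^{-3/4}/2$, the outer terms are asymptotically equivalent, and
$\Pi_n(1,1)\to1$.
\end{ex}

\section*{References}

\refmark Abadi, M. and Saussol, B. (2011). Hitting and returning to rare events
for all alpha-mixing processes. {\it Stoch. Proc. Appl.} {\bf121}, 314--323.
arXiv:1003.4856.

\refmark Chernick, M.R., Hsing, T. and McCormick, W.P. (1991). Calculating the
extremal index for a class of stationary sequences. {\it Adv. Appl. Prob.}
{\bf23}, 835--850.

\refmark Davis, R.A. (1982). Limit laws for the maximum and minimum of stationary
sequences. {\it Z. Wahrsch. verw. Gebiete} {\bf61}, 31--42.

\refmark Ferreira, H. (2006). The upcrossings index and the extremal index.
{\it J. Appl. Prob.} {\bf43}, 927--937.

\refmark Ferreira, H. and Ferreira, M. (2020). Dissecting the multivariate
extremal index and tail dependence. {\it REVSTAT} {\bf18}, 501--520.

\refmark Galves, A. and Schmitt, B. (1990). Occurrence times of rare events for
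mixing dynamical systems. {\it Ann. Inst. H. Poincar\'e Phys. Th\'eor.}
{\bf52}, 267--281.

\refmark Hsing, T., H\"usler, J. and Leadbetter, M.R. (1988). On the exceedance
point process for a stationary sequence. {\it Prob. Th. Rel. Fields} {\bf78},
97--112.

\refmark H\"usler, J. (1990). Multivariate extreme values in stationary random
sequences. {\it Stoch. Proc. Appl.} {\bf35}, 99--108.

\refmark Leadbetter, M.R. (1983). Extremes and local dependence in stationary
sequences. {\it Z. Wahrsch. verw. Gebiete} {\bf65}, 291--306.

\refmark Loynes, R.M. (1965). Extreme values in uniformly mixing stationary
stochastic processes. {\it Ann. Math. Statist.} {\bf36}, 993--999.

\refmark Nandagopalan, S. (1990). {\it Multivariate Extremes and Estimation of
the Extremal Index.} PhD Thesis, University of North Carolina, Chapel Hill.

\refmark O'Brien, G.L. (1987). Extreme values for stationary and Markov
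sequences. {\it Ann. Prob.} {\bf15}, 281--291.

\refmark Segers, J. (2006). Rare events, temporal dependence, and the extremal
index. {\it J. Appl. Prob.} {\bf43}, 463--485.

\refmark Viseu, C., Pereira, L., Martins, A.P. and Ferreira, H. (2010). On the
multivariate upcrossings index. arXiv:1006.1596.

\end{document}
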